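# On the Error Floor of Natural Actor-Critic: Neural Critics Gain at Most a Factor π/2 over Linear Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaur et al. (2023) analyse natural actor-critic with a general actor and a two-layer ReLU critic in order to dispense with linear or low-rank structure in the MDP. Their guarantee has an error floor, set by how well the critic class fits its Bellman targets. We determine how far a nonlinear critic can lower this floor. For every MDP and data distribution, we construct a log-linear actor with the following property. Any critic class of pseudo-dimension $D$ has mean squared inherent Bellman error at least $2/\pi-O(\eta)$ times that of the best linear critic with $\tilde O(D/\eta^2)$ features. The constant $2/\pi$ is optimal, and two-layer ReLU networks approach it. In the uniform norm, the normalized error is at least of order $D^{-1/2}$ times the total variation distance from the transition kernel to rank $2D$. This order is also optimal. A floor that is small for general actors is therefore possible only on approximately low-rank MDPs.

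## 1 Introduction

**Motivation.** Early finite-time analyses of natural actor-critic (NAC) used tabular or linear critics. Gaur et al. (2023) proposed NAC2L, which pairs an arbitrary smooth actor with a two-layer ReLU critic trained by convex programming. They state a sample complexity of $\tilde O(\epsilon^{-4}(1-\gamma)^{-4})$ and emphasize that no linear or low-rank model is assumed. In exchange, their bound contains a term $\sqrt{\epsilon_{approx}}/(1-\gamma)$ that does not decrease with more data. Later work improved the rate and kept a term of this kind. The gain in generality thus depends on how much smaller $\epsilon_{approx}$ can be for a network than for a linear model.

**Challenges.** Approximation theory suggests a very large gain. On some convex sets of functions, two-layer networks outperform every linear space by an unbounded factor in mean square (Barron, 1993). A lower bound must therefore use a special property of Bellman targets. It must also allow the network to choose new hidden weights for each target.

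**Approach.** As the policy varies, the Bellman targets fill an affine image of a cube. Such a set is called a zonoid. A zonoid that is far from every low-dimensional subspace has projections of large volume and large Gaussian width, and a class of small capacity cannot cover them. This lets us answer the following question.

*By how much can a neural critic lower the error floor of natural actor-critic, compared with the best linear critic of similar size?*

**Contributions.**

- In mean square, the gain is at most a factor arbitrarily close to $\pi/2$, on every MDP (Theorem 1). The linear critic is tested on all policies, while the nonlinear one is tested on a single log-linear actor.
- In the uniform norm, normalized error $\varepsilon$ forces the kernel to be within $28\sqrt D\,\varepsilon$ of rank $2D$ in total variation (Theorem 2).
- One family of rapidly mixing MDPs shows that both $\pi/2$ and $\sqrt D$ are optimal, already for two-layer ReLU critics (Theorem 3).
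- Under an action gap, similar lower bounds hold when the critic only has to fit true action value functions (Corollary 4).

## 2 Related Works

**Neural Actor-Critic.** After Gaur et al. (2023), sample complexities of $\tilde O(\epsilon^{-3})$ and $\tilde O(\epsilon^{-2})$ were obtained by Gaur et al. (2024) and Ganesh et al. (2025). These works take the critic's approximation error as a given constant. Huang et al. (2021) assume exact completeness for two-layer networks. Dong et al. (2020) construct particular MDPs whose optimal action value functions need very large networks. Our bounds apply to each MDP.

**Completeness and Model Structure.** The closest result we know is Proposition 5.1 of Jin et al. (2020). It shows that if a linear class that distinguishes actions is exactly closed under the Bellman operators of all policies on a finite state space, then the transitions are linear. Zanette et al. (2020) show that closure under the optimality operator alone does not imply this. Theorems 1 and 2 extend the implication of Jin et al. to nonlinear classes and nonzero error, with sharp dependence on the error. Table 1 gives a comparison.

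| Reference | Critic class | Bellman error | Consequence |
|---|---|---|---|
| Jin et al. (2020) | Linear | Zero, all policies | Linear transitions |
| Zanette et al. (2020) | Linear | Zero, optimality operator | Need not be low rank |
| Theorem 1 | Pseudo-dimension $D$ | $\epsilon$ in mean square | Linear critic with error about $(\pi/2)\epsilon$ |
| Theorem 2 | Pseudo-dimension $D$ | $\varepsilon$, uniform and normalized | $O(\sqrt D\varepsilon)$-close to rank $2D$ |

*Table 1: What a small inherent Bellman error implies about the MDP.*

**Widths and Zonoids.** Our tools come from convex geometry. The greedy selection in Section 4 is the reduced basis method (Binev et al., 2011). Li and Siegel (2024) analyse it by comparing volumes, which loses a factor $\sqrt n$ on general convex sets. That zonoids lose only a constant belongs to the theory of weak cotype 2 (Milman and Pisier, 1986; Pajor and Tomczak-Jaegermann, 1989), and we claim no novelty for that step.

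Our Gaussian computation is the one behind the little Grothendieck inequality (see Pisier, 2012). Lemma 6 is due to Lewis (1978) and Ball (1991), and Lemma 7 is a variant of results of Vershynin (2005). The estimate for Rademacher sums in our example appears in sharp form in König et al. (1999).

## 3 Problem Setup

Consider a discounted MDP with Borel state space $\mathcal S\subset\mathbb R^d$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, kernel $P$, mean reward $r\in[0,R_{\max}]$ and discount $\gamma\in(0,1)$. All functions are measurable. Put

$$\mathcal X=\mathcal S\times\mathcal A,\qquad M=\frac{R_{\max}}{1-\gamma},\qquad \beta=\frac{\gamma M}{2}.$$

Policies are denoted by $p$, so that $\pi$ always means the number. We write $PV(x)=\int V\,dP(\cdot|x)$ and

$$T^pf=r+\gamma P\Big(\sum_a p(a|\cdot)f(\cdot,a)\Big).$$

Let $\nu$ be a distribution on $\mathcal X$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. The *inherent Bellman errors* of a critic class $\mathcal F$ for a policy class $\Pi$ are

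$$\epsilon_\nu(\mathcal F,\Pi)=\sup_{p,f}\inf_{g\in\mathcal F}\|T^pf-g\|_\nu^2,\qquad \epsilon_\infty(\mathcal F,\Pi)=\sup_{p,f}\inf_{g\in\mathcal F}\|T^pf-g\|_\infty .$$

The suprema run over $p\in\Pi$ and over $f\in\mathcal F$ with $0\le f\le M$. The first error is squared, as is $\epsilon_{approx}$.

Assumption 3 of Gaur et al. (2023) asks that every function $\mathcal X\to[0,M]$ have a network approximant with mean squared error at most $\epsilon_{approx}$ under all distributions. Read literally, this forces $\epsilon_{approx}\ge M^2/4$ once $|\mathcal X|$ exceeds the pseudo-dimension of the networks. Their proof applies the assumption only to Bellman targets. Restricting it to those targets gives $\epsilon_\infty^2$, and also fixing the distribution gives $\epsilon_\nu$. Thus

$$\epsilon_{approx}\ \ge\ \epsilon_\infty(\mathcal F,\Pi)^2\ \ge\ \epsilon_\nu(\mathcal F,\Pi).$$

We bound the two smaller quantities from below.

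Every target $T^pf$ with $0\le f\le M$ takes values in $[0,M]$ and belongs to

$$\mathcal B=r+\beta+\beta K,\qquad\text{where } K=\{PU:\ \|U\|_\infty\le1\}.$$

Our first benchmark is the error of the best linear critic on all these targets:

$$\epsilon^{\rm lin}_\nu(n)=\inf_{\dim W\le n}\ \sup_{b\in\mathcal B}\ \inf_{g\in W}\|b-g\|_\nu^2 .$$

Our second benchmark is the distance from $P$ to rank $n$:

$$\delta_n=\inf_{\dim E\le n}\ \sup_{x\in\mathcal X}\ \inf_{\kappa\in E}\|P(\cdot|x)-\kappa\|_1 .$$

Here $E$ ranges over linear spaces of finite signed measures on $\mathcal S$, and $\|\kappa\|_1=\sup_{\|U\|_\infty\le1}\int U\,d\kappa$. Up to normalization, $\delta_n$ is the transition misspecification of Jin et al. (2020) for the best features.

## 4 Proposed Constructions

### 4.1 Zonoids and Log-Linear Actors

For a finite measure $\mu$ on $\mathcal S$ and a bounded map $\phi:\mathcal S\to\mathbb R^k$, define the *zonoid*

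$$Z(\phi)=\Big\{\int U\phi\,d\mu:\ \|U\|_\infty\le1\Big\}.$$

It is compact, convex and symmetric, and

$$\max_{z\in Z(\phi)}\theta^\top z=\int|\theta^\top\phi|\,d\mu. \tag{1}$$

The same features define a *log-linear actor* $\Pi_\phi=\{p_\lambda:\lambda\in\mathbb R^k\}$. Fix an action $a_0$ and put

$$p_\lambda(a|s)\propto\exp\big(\lambda^\top\phi(s)\,\mathbf 1\{a=a_0\}\big).$$

Since $\phi$ is bounded, the score is Lipschitz in $\lambda$. The actor therefore meets the smoothness assumption of Gaur et al. (2023).

### 4.2 A Linear Critic and a Matching Actor

Algorithm 1 has access to the true kernel and serves only as a device for the proof. Distances and inner products are those of $L^2(\nu)$, and $\mu=\int P(\cdot|x)\,\nu(dx)$.

> **Algorithm 1: Greedy feature construction**
>
> **Input:** $P$, $\nu$, an integer $L\ge1$, and $\eta\in(0,1]$.
>
> Start from $W_0=\{0\}$ and write $\sigma_j=\sup_{f\in K}\operatorname{dist}(f,W_j)$. For $j=1,\dots,2L$:
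>
> 1. Stop if $\sigma_{j-1}=0$. Otherwise choose $f_j\in K$ with $\operatorname{dist}(f_j,W_{j-1})\ge\sigma_{j-1}/(1+\eta)$.
> 2. Obtain a unit vector $e_j\perp W_{j-1}$ from $f_j$ by Gram–Schmidt, and put $W_j=W_{j-1}+\mathbb Re_j$.
> 3. Let $\phi_j$ be the density of $\int e_j(x)P(\cdot|x)\,\nu(dx)$ with respect to $\mu$.
>
> **Output:** the linear critic $W_{2L}+\mathbb R(r+\beta)$ and the actor $\Pi_\phi$.

Each $e_j$ is a finite combination of bounded functions, so $\phi_j$ can be taken bounded. By construction,

$$\langle PU,e_j\rangle_\nu=\int U\phi_j\,d\mu. \tag{2}$$

### 4.3 The Extremal MDP

Let $\mathcal S=[0,1]$, $\mathcal A=\{0,1\}$ and $r(s,a)=R_{\max}s$. For $i\le N$, let $\psi_i$ be the symmetric hat function of height one supported on $[(i-1)/N,\,i/N]$. Let $\chi_i(s)\in\{\pm1\}$ encode the $i$th binary digit of $s$. The MDP $\mathcal M_N$ has kernel

$$P(ds'|s,a)=\Big(1+\frac a2\sum_{i=1}^N\psi_i(s)\chi_i(s')\Big)ds'. \tag{3}$$

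All transition densities lie in $[1/2,3/2]$. Every policy therefore mixes geometrically at a rate independent of $N$.

## 5 Analysis of the Error Floor

### 5.1 Assumptions

**Assumption 1.** $\mathcal F$ has pseudo-dimension at most $D$, where $D\ge1$. That is, there are no points $x_1,\dots,x_{D+1}$ and thresholds $t_1,\dots,t_{D+1}$ for which $(\mathbf 1\{f(x_i)>t_i\})_i$ takes all $2^{D+1}$ values as $f$ ranges over $\mathcal F$.

A ReLU architecture with $w$ weights and $\ell$ layers has $D=O(w\ell\log w)$ (Bartlett et al., 2019). No bound on the size of the weights is needed.

**Assumption 2.** $\mathcal F$ contains $f_0(s,a)=M\,\mathbf 1\{a=a_0\}$.

With actions encoded one-hot, the critic class of NAC2L is

$$\mathcal F_m=\Big\{(s,a)\mapsto\sum_{i=1}^m\alpha_i\,(u_i^\top s+c_{i,a})_+\Big\},$$

and $f_0$ takes a single neuron.

### 5.2 Main Results

**Theorem 1 (mean square).** *Fix an MDP, a distribution $\nu$, an integer $L\ge1$ and $\eta\in(0,1]$. There is a log-linear actor $\Pi$ with $2L$ features such that every class $\mathcal F$ satisfying Assumptions 1 and 2 has*

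$$\epsilon_\nu(\mathcal F,\Pi)\ \ge\ \frac{2}{\pi(1+\eta)^6}\,\epsilon_\nu^{\rm lin}(2L+1)\ -\ \frac{30M^2}{\eta^2}\exp\Big(-\frac{\eta^2L}{40D}\Big).$$

The last term is negligible compared with an error level $\epsilon$ once $L$ is a large enough multiple of $\eta^{-2}D\log(30M^2/(\eta^2\epsilon))$. For small $\eta$, the term $\sqrt{\epsilon_{approx}}/(1-\gamma)$ therefore cannot be brought below about $\sqrt{2/\pi}\approx0.80$ times its value for the best linear critic of that dimension.

**Theorem 2 (uniform norm).** *Fix an MDP and an integer $D\ge1$. There is a log-linear actor $\Pi$ with $D+1$ features such that every class $\mathcal F$ satisfying Assumptions 1 and 2 has*

$$\epsilon_\infty(\mathcal F,\Pi)\ \ge\ \frac{\beta\,\delta_{2D}}{28\sqrt D}.$$

**Theorem 3 (optimality).** *In $\mathcal M_N$, let $\nu$ be uniform, let $\Pi$ be the class of all policies, and put $c^2=\beta^2/(24N)$. For all $m,n\ge1$, the class $\mathcal F_m$ satisfies Assumptions 1 and 2 with $D=10m$, and*

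$$\epsilon_\nu(\mathcal F_m,\Pi)\le\Big(\frac2\pi+\frac4{\sqrt m}\Big)c^2,\qquad \epsilon^{\rm lin}_\nu(n)\ge\Big(1-\frac nN\Big)c^2 .$$

*If $N>9^n$, then also $\delta_n\ge1/6$ and $\epsilon_\infty(\mathcal F_m,\Pi)\le17\beta\delta_n/\sqrt D$.*

To compare this with Theorem 1, take $L=\lfloor\sqrt N\rfloor$ and let $N\to\infty$. The remainder in Theorem 1 is then $o(c^2)$. Letting $m\to\infty$ shows that $2/\pi$ cannot be replaced by a larger constant. The last statement shows that $\sqrt D$ in Theorem 2 cannot be improved, even if the rank $2D$ is replaced by an arbitrary function of $D$.

One might hope to avoid these bounds by fitting $Q^p$ directly to Monte Carlo returns. When actions have a gap, this only changes the scale.

**Corollary 4 (realizability).** *Suppose that some policy $q$ has, at every state, an action with advantage at least $\Delta>0$ and an action with advantage at most $-\Delta$. Then Theorems 1 and 2 hold with their left sides replaced by*

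$$\sup_p\inf_{g\in\mathcal F}\|Q^p-g\|_\nu^2\qquad\text{and}\qquad\sup_p\inf_{g\in\mathcal F}\|Q^p-g\|_\infty,$$

*and with their leading terms multiplied by $(\Delta/M)^2$ and $\Delta/M$, respectively. The suprema run over all policies.*

## 6 Proof Sketch of Theorem 1

The full proof is in Appendix B. In the coordinates $e_1,\dots,e_{2L}$, the set $K$ becomes the zonoid $Z(\phi)$, and the targets of the actor fill its interior. An accurate critic class therefore covers $Z(\phi)$ by few balls, of radius $\rho\approx\sqrt{\epsilon_\nu}/\beta$. We use this cover twice.

**Bounding the Residual up to a Constant:** The projection on the first $L$ coordinates contains a triangular system of vectors with diagonal at least $\sigma_L/2$. Because it is a zonoid, it has at least the volume of a Euclidean ball of comparable radius. Comparing volumes gives $\sigma_L=O(\rho)$.

**Obtaining the Sharp Constant:** The projection on the next $L$ coordinates now has radius $O(\rho)$. The centres of the cover thus contribute little to its Gaussian width, which is at most about $\rho\sqrt L$. By (1), the same width is at least about $\sqrt{2/\pi}\,\sigma_{2L}\sqrt L$. Hence $\sigma_{2L}$ is at most about $\sqrt{\pi/2}\,\rho$.

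## 7 Conclusions

For general actors, a nonlinear critic can improve the mean squared inherent Bellman error by at most a factor of about $\pi/2$ over a linear critic of logarithmically larger size. In the uniform norm, the error can be smaller than the distance to low rank by a factor of order $\sqrt D$, and no more. Two-layer ReLU networks reach both limits. A small actor-independent floor is thus itself an approximate low-rank assumption. The practical advantage of a network is that the features need not be known in advance.

**Limitations:** We bound the approximation term in the guarantee, and not the suboptimality of a particular run. The linear features and the actor depend on the MDP, and a prescribed small actor may have a lower error. Theorem 1 fixes the data distribution, whereas some later analyses let it vary with the policy. Finally, we treat the evaluation operator used in the analysis of NAC2L, although its pseudocode displays a greedy target. The bounds do not extend to the greedy operator in general. With $s'=s$ on $[0,1]$ and $r=0$, the class $\mathcal F_1$ is closed under that operator, while $\delta_n=1$ for all $n$.

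# Appendix

## A Supplementary Lemmas

We use three published results.

**(F1)** (Haussler, 1995.) Consider a class of $[0,1]$-valued functions of pseudo-dimension at most $D$, and let $0<t\le1$. Any subset that is $t$-separated in $L^1(\nu)$ has at most $e(D+1)(2e/t)^D$ elements. For $D\ge1$ this is at most $(30/t)^D$.

**(F2)** (Vitale, 1991.) In $\mathbb R^k$,
$$\operatorname{vol}Z(\phi)=\frac{2^k}{k!}\int|\det(\phi(s_1),\dots,\phi(s_k))|\,d\mu^k .$$

**(F3)** (Goldstein, 2010.) If $\xi_i$ are independent and centred with total variance one, then the Wasserstein-1 distance from $\sum_i\xi_i$ to a standard Gaussian is at most $\sum_i\mathbb E|\xi_i|^3$.

Let $B_k$ be the Euclidean unit ball and $v_k$ its volume, with $v_0=1$. Since $\int e^{-\pi|z|^2}dz=1$,

$$v_kR^k\le e^{\pi R^2}\quad\text{for all }R>0. \tag{4}$$

Taking $R^2=k/(2\pi)$ gives $v_k\le(2\pi e/k)^{k/2}$.

**Lemma 5.** *Put $U_\lambda=2p_\lambda(a_0|\cdot)-1$ for $p_\lambda\in\Pi_\phi$. Then $T^{p_\lambda}f_0=r+\beta+\beta PU_\lambda$. Every interior point of $Z(\phi)$ equals $\int U_\lambda\phi\,d\mu$ for some $\lambda$.*

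*Proof.* The identity follows from the definitions. For the second claim, let

$$\Psi(\lambda)=\int\Big[2\log\big(e^{\lambda^\top\phi}+|\mathcal A|-1\big)-\lambda^\top\phi\Big]d\mu .$$

Then $\nabla\Psi(\lambda)=\int U_\lambda\phi\,d\mu$ and $\Psi(\lambda)\ge\int|\lambda^\top\phi|\,d\mu$. If $z+\tau B_k\subset Z(\phi)$ with $\tau>0$, then (1) gives $\Psi(\lambda)-\lambda^\top z\ge\tau|\lambda|$. The left side therefore attains its minimum, and there $\nabla\Psi(\lambda)=z$. ∎

**Lemma 6** (Lewis, Ball). *If $Z=Z(\phi)\subset\mathbb R^k$ has nonempty interior, there is an invertible matrix $\Gamma$ such that $Z\subset\Gamma B_k$ and $\operatorname{vol}Z\ge(2/\sqrt k)^k|\det\Gamma|$.*

*Proof.* The map $H\mapsto\int|H\phi|\,d\mu$ is a norm on $k\times k$ matrices. Choose $H$ of norm $k$ with the largest $|\det H|$. The claim is invariant under invertible linear maps, so we may replace $\phi$ by $H\phi$.

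The identity matrix now maximizes $\log|\det H|-k\log\int|H\phi|\,d\mu$, and $\int|\phi|\,d\mu=k$. Differentiating at the identity gives

$$\int\frac{\phi\phi^\top}{|\phi|}\,d\mu=I,$$

with the convention $0/0=0$. By Cauchy–Schwarz, $\int|\theta^\top\phi|\,d\mu\le\sqrt k\,|\theta|$. Hence $Z\subset\sqrt kB_k$.

Put $\tilde\phi=\phi/|\phi|^{1/2}$. Hadamard's inequality gives $|\det(\phi(s_i))_i|\ge[\det(\tilde\phi(s_i))_i]^2$. By (F2) and the Cauchy–Binet formula,

$$\operatorname{vol}Z\ge2^k\det\int\tilde\phi\tilde\phi^\top d\mu=2^k .$$

Take $\Gamma=\sqrt k\,I$. ∎

**Lemma 7.** *Let $Z\subset\mathbb R^n$ be compact and convex, and let $Z_I$ be its projection on the coordinates in $I$. For $t>0$, let $\mathcal I$ be the family of sets $I$ for which $Z_I$ contains a translate of $[0,t]^I$. Then*

$$\operatorname{vol}Z\le\sum_{I\in\mathcal I}t^{\,n-|I|}\operatorname{vol}Z_I,$$

*where each volume is taken in its own coordinate space and $\operatorname{vol}\mathbb R^0=1$.*

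*Proof.* For a compact convex set $C$ and a coordinate $i$, define two compact convex sets. The set $C'$ is the projection of $C$ that deletes coordinate $i$. The set $C''$ consists of the points of $C$ that stay in $C$ when coordinate $i$ is increased by $t$. A fibre of $C$ in direction $i$ of length $l$ leaves a fibre of $C''$ of length $(l-t)_+$. By Fubini's theorem,

$$\operatorname{vol}C\le t\operatorname{vol}C'+\operatorname{vol}C''.$$

Starting from $Z$, apply this to all current sets for $i=1,\dots,n$. We obtain $\operatorname{vol}Z\le\sum_It^{n-|I|}\operatorname{vol}C_I$, where $I$ lists the coordinates at which the second set was chosen. By convexity and induction over the steps, $C_I+[0,t]^I\subset Z_I$. So $C_I\subset Z_I$, and $C_I$ is empty unless $I\in\mathcal I$. ∎

## B Proof of Theorem 1

Run Algorithm 1. If it stops early, then $\epsilon_\nu^{\rm lin}(2L+1)=0$ and any actor will do. Otherwise let $\Pi=\Pi_\phi$. The linear critic that it outputs shows that

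$$\epsilon_\nu^{\rm lin}(2L+1)\le\beta^2\sigma_{2L}^2. \tag{5}$$

Put

$$\epsilon=\max\Big\{\epsilon_\nu(\mathcal F,\Pi),\ 30M^2\eta^{-2}e^{-\eta^2L/(40D)}\Big\}.$$

By (5), it suffices to prove

$$\beta^2\sigma_{2L}^2\le\frac\pi2(1+\eta)^6\epsilon. \tag{6}$$

Since $\beta\sigma_{2L}\le M$, we may assume $\epsilon\le M^2$.

**Step 1: Covering the zonoid.** Define the contraction $\Phi:L^2(\nu)\to\mathbb R^{2L}$ by $\Phi f=(\langle f,e_j\rangle_\nu)_j$. By (2), $\Phi K=Z(\phi)$, which we call $Z$. The coordinates of $\Phi f_j$ after the $j$th vanish, and

$$(\Phi f_j)_j=\operatorname{dist}(f_j,W_{j-1})\ge\frac{\sigma_{j-1}}{1+\eta}>0. \tag{7}$$

Hence $Z$ has nonempty interior. Note also that $\sigma_j$ is nonincreasing in $j$.

Clip the functions of $\mathcal F$ to $[0,M]$. This increases neither the pseudo-dimension nor the distance to any target. Divide the clipped class by $M$ and apply (F1) with $t=\eta^2\epsilon/M^2$. A maximal $t$-separated set in $L^1(\nu)$ is a $\sqrt t$-net in $L^2(\nu)$. So the clipped class has an $\eta\sqrt\epsilon$-net whose size $\mathcal N$ satisfies

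$$\log\mathcal N\le D\log(30/t)\le\eta^2L/40. \tag{8}$$

Each target $T^{p_\lambda}f_0$ is within $(1+\eta)\sqrt\epsilon$ of this net. By Lemma 5, the images of these targets under $\Phi$ include a translate of $\beta\operatorname{int}Z$. Taking closures, we find that $Z$ is covered by $\mathcal N$ closed balls of radius

$$\rho=(1+\eta)\sqrt\epsilon/\beta .$$

The same is true of its projections $Z_1$ on the first $L$ coordinates and $Z_2$ on the last $L$ coordinates. Both are zonoids.

**Step 2: Volume.** Apply Lemma 6 to $Z_1$. The projections of $\Phi f_1,\dots,\Phi f_L$ lie in $\Gamma B_L$ and form a triangular matrix. By (7), its diagonal entries are at least $\sigma_L/2$. Multiplying this matrix by $\Gamma^{-1}$ and applying Hadamard's inequality gives $|\det\Gamma|\ge(\sigma_L/2)^L$. Therefore

$$\Big(\frac{\sigma_L}{\sqrt L}\Big)^L\le\operatorname{vol}Z_1\le\mathcal N\rho^L\Big(\frac{2\pi e}{L}\Big)^{L/2}.$$

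Together with (8), this yields

$$\sigma_L\le e^{1/40}\sqrt{2\pi e}\,\rho\le\sqrt{20}\,\rho. \tag{9}$$

**Step 3: Gaussian width.** The vectors $e_j$ with $j>L$ are orthogonal to $W_L$, so $Z_2\subset\sigma_LB_L$. Replace each centre of the cover of $Z_2$ by its nearest point in $\sigma_LB_L$. This does not increase its distance to any point of $Z_2$.

Let $g$ be a standard Gaussian vector in $\mathbb R^L$. The usual bound on the maximum of $\mathcal N$ Gaussian variables, followed by (8) and (9), gives

$$\mathbb E\max_{z\in Z_2}g^\top z\le\sigma_L\sqrt{2\log\mathcal N}+\rho\sqrt L\le(1+\eta)\rho\sqrt L. \tag{10}$$

For a lower bound, (2) and (7) give $\int|\phi_j|\,d\mu\ge\langle f_j,e_j\rangle_\nu\ge\sigma_{2L}/(1+\eta)$ for each $j$. By (1), Fubini's theorem and Cauchy–Schwarz,

$$\mathbb E\max_{z\in Z_2}g^\top z=\sqrt{\frac2\pi}\int\Big(\sum_{j>L}\phi_j^2\Big)^{1/2}d\mu\ \ge\ \sqrt{\frac{2}{\pi L}}\sum_{j>L}\int|\phi_j|\,d\mu\ \ge\ \sqrt{\frac{2L}\pi}\,\frac{\sigma_{2L}}{1+\eta}.$$

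Comparing this with (10) gives $\sigma_{2L}\le\sqrt{\pi/2}\,(1+\eta)^2\rho$, which is (6). ∎

**Remark.** The proof also exhibits the low-rank model. By (2), the signed kernel $\tilde P(ds'|x)=\sum_je_j(x)\phi_j(s')\mu(ds')$ maps $U$ to the projection of $PU$ on $W_{2L}$. It has rank at most $2L$ and satisfies $\|(P-\tilde P)U\|_\nu\le\sigma_{2L}\|U\|_\infty$.

## C Proof of Theorem 2

Let $n=2D$ and $\delta=\delta_n$, and assume $\delta>0$. For a tuple $X=(x_1,\dots,x_k)$ of state-action pairs, put

$$Z_X=\{(PU(x_1),\dots,PU(x_k)):\ \|U\|_\infty\le1\}.$$

This is the zonoid $Z(\phi)$ for $\mu=\sum_iP(\cdot|x_i)$ and $\phi_i=dP(\cdot|x_i)/d\mu\in[0,1]$.

Let $G(X)$ be the infimum of $|\det\Gamma|$ over invertible matrices with $Z_X\subset\Gamma B_k$. Let $G_k$ be the supremum of $G(X)$ over $k$-tuples, with $G_0=1$. Since $Z_X\subset[-1,1]^k$, each $G_k$ is finite. By Lemma 6,

$$(2/\sqrt k)^kG(X)\le\operatorname{vol}Z_X\le v_kG(X). \tag{11}$$

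If $Z_X$ has empty interior, all three quantities are zero.

**Step 1: $G_{k+1}\ge\delta G_k$ for $k<n$.** Fix a $k$-tuple $X$ and $0<\delta'<\delta$. Some $P(\cdot|x)$ is at distance more than $\delta'$ from the span of the measures $P(\cdot|x_i)$. Apply the Hahn–Banach theorem in $L^1$ of the sum of these $k+1$ measures. It gives $U$ with $\|U\|_\infty\le1$, with $PU(x_i)=0$ for all $i$, and with $PU(x)>\delta'$.

Suppose $Z_{(X,x)}\subset\Gamma B_{k+1}$. After multiplying on the right by an orthogonal matrix, we may take $\Gamma$ lower triangular. Its leading $k\times k$ block $\Gamma'$ satisfies $Z_X\subset\Gamma'B_k$. Since $(0,\dots,0,PU(x))\in\Gamma B_{k+1}$, the last diagonal entry exceeds $\delta'$ in absolute value. Thus $|\det\Gamma|\ge\delta'G(X)$, which proves the claim.

In particular, $G_n>0$ and $G_k\le\delta^{k-n}G_n$ for $k\le n$.

**Step 2: Finding a cube.** Put $t=\delta/(14\sqrt D)$. Suppose that no $Z_Y$ with $|Y|=D+1$ contains a translate of $[0,t]^{D+1}$. Apply Lemma 7 and (11) to each $n$-tuple and take the supremum. This gives

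$$\Big(\frac2{\sqrt n}\Big)^nG_n\le\sum_{k=0}^D\binom nk t^{\,n-k}v_k\,\delta^{k-n}G_n .$$

Let $\zeta=t\sqrt n/(2\delta)=\sqrt2/28$. Rearranging and using (4), we obtain

$$1\le\sum_{k=0}^D\binom nk v_k\Big(\frac{\sqrt n}2\Big)^k\zeta^{\,n-k}\le2^ne^{\pi n/4}\zeta^D=(4e^{\pi/2}\zeta)^D .$$

This is impossible because $4e^{\pi/2}\zeta<0.98$. Hence some $Z_Y$ contains such a cube.

**Step 3: Shattering.** Let $\Pi=\Pi_\phi$ for the features $\phi$ of this tuple $Y$. By Lemma 5, the restrictions to $Y$ of the targets $T^{p_\lambda}f_0$ include an open cube of side $\beta t$.

Suppose $\epsilon_\infty(\mathcal F,\Pi)<\beta t/2$, and use the centre of the cube as the vector of thresholds. Approximating points close to its vertices then gives all $2^{D+1}$ patterns on $Y$. This contradicts Assumption 1. Therefore $\epsilon_\infty(\mathcal F,\Pi)\ge\beta t/2=\beta\delta/(28\sqrt D)$. ∎

## D Proof of Theorem 3

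**Pseudo-dimension.** Take $3m+3$ points with the same action, together with thresholds, and split them into $m+1$ consecutive triples. Affine functions on the line have pseudo-dimension two, so each triple has a pattern that no affine function realizes. A network realizing all these patterns would need $m+1$ breakpoints, but it has at most $m$. The pseudo-dimension is therefore at most $2(3m+2)\le10m$. Assumption 2 was checked in Section 5.1.

**Upper bounds for the network.** Put $h_i(s,a)=\frac\beta2\,a\,\psi_i(s)$. These functions are nonzero on disjoint sets, and they satisfy $\|h_i\|_\nu^2=c^2$ and $\|h_i\|_\infty=\beta/2$. By (3), every element of $\mathcal B$ has the form

$$b=R_{\max}s+\beta\Big(1+\int_0^1U\Big)+\sum_iw_ih_i,\qquad w_i=\int_0^1U\chi_i,$$

with $\|U\|_\infty\le1$. Bessel's inequality gives $|w|\le1$.

The first two terms of $b$ form a nonnegative affine function, which takes one neuron. Each $h_i$ takes three neurons, whose biases switch them off for $a=0$. With $k=\lfloor(m-1)/3\rfloor$, a network in $\mathcal F_m$ can thus reproduce the affine part and the $k$ terms with the largest $|w_i|$.

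Let $y$ be $w$ with those entries set to zero. The residual is $\sum_iy_ih_i$, and

$$\|y\|_\infty\le(k+1)^{-1/2}\le\sqrt{3/m}. \tag{12}$$

The $\chi_i$ are independent uniform signs. If $y\ne0$, applying (F3) to $\xi_i=y_i\chi_i/|y|$ gives

$$|y|^2=y^\top w\le\int_0^1\Big|\sum_iy_i\chi_i\Big|\le\sqrt{\frac2\pi}\,|y|+\frac{\sum_i|y_i|^3}{|y|^2}\le\frac1\pi+\frac{|y|^2}2+\|y\|_\infty .$$

So $|y|^2\le2/\pi+4/\sqrt m$. The squared norm of the residual is $c^2|y|^2$, which proves the bound on $\epsilon_\nu$. From (12) we also get

$$\epsilon_\infty(\mathcal F_m,\Pi)\le\frac\beta2\sqrt{\frac3m}=\frac{\beta\sqrt{30}}{2\sqrt D}. \tag{13}$$

**Lower bound for linear critics.** Taking $U=\pm\chi_i$ shows that $r+\beta\pm h_i\in\mathcal B$. For any subspace $W$, one of these two functions is at distance at least $\operatorname{dist}(h_i,W)$ from $W$. If $\dim W\le n$, orthogonality gives $\sum_i\operatorname{dist}(h_i,W)^2\ge(N-n)c^2$. Hence $\epsilon_\nu^{\rm lin}(n)\ge(1-n/N)c^2$.

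**Distance to low rank.** Suppose $\delta_n<1/6$, and let $s_i$ be the peak of $\psi_i$. There are measures $\kappa_i$ in a common space of dimension at most $n$ with $\|P(\cdot|s_i,1)-\kappa_i\|_1\le1/6$.

The vector $z_i=(2\int\chi_j\,d\kappa_i)_{j\le N}$ is within $1/3$ of the $i$th unit vector in $\ell_\infty^N$. The $z_i$ therefore have norm at most $4/3$ and mutual distance at least $1/3$, and they span a space of dimension at most $n$. In that space, the open balls of radius $1/6$ around them are disjoint and lie in the ball of radius $3/2$. Comparing volumes gives $N\le9^n$.

Thus $N>9^n$ implies $\delta_n\ge1/6$. Inequality (13) then gives $\epsilon_\infty(\mathcal F_m,\Pi)\le3\sqrt{30}\,\beta\delta_n/\sqrt D\le17\beta\delta_n/\sqrt D$. ∎

## E Proof of Corollary 4

For $\|U\|_\infty\le1$, put

$$V=V^q+\frac\Delta2U,\qquad Q=r+\gamma PV=Q^q+\frac{\gamma\Delta}2PU .$$

The gap condition gives $\min_aQ(s,a)\le V(s)\le\max_aQ(s,a)$ at every state. Mixing a minimizing and a maximizing action yields a policy $p$ with $\sum_ap(a|s)Q(s,a)=V(s)$. Then $T^pQ=Q$, so $Q=Q^p$.

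The action value functions thus take values in $[0,M]$ and include $Q^q+\beta'K$, where $\beta'=\gamma\Delta/2$. Use them in place of the targets in Step 1 of Appendix B and Step 3 of Appendix C. Those arguments give (6) and the final inequality of Appendix C with $\beta'$ in place of $\beta$. Inequality (5) is unchanged, and $\beta'/\beta=\Delta/M$. ∎
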